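# Fejér monotonicity or cycles: a sharp convergence threshold for hybrid iterative methods with constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study iterative methods in a real Hilbert space that have constant coefficients and evaluate each of finitely many nonexpansive mappings, resolvents or inverse-strongly monotone mappings once per step. We assume that the linear part of the method is stable and that its stationary equations satisfy a monotonicity and nondegeneracy condition. This condition holds for systems of generalized equilibria, products of averaged mappings and sums of monotone operators.

We prove that every such method has a critical value of an inertial parameter $\theta\ge-\frac12$. Below it, the method is Fejér monotone for a quadratic function of finitely many consecutive iterates. It then converges weakly whenever a solution exists, even with a summable viscosity term. Above it, the method has a nonconstant periodic orbit on a solvable finite-dimensional problem. Only the critical value is left undecided. As an application we find, up to its boundary, the exact convergence region of the forward-backward method with two nonnegative inertial parameters.

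**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** hybrid iterative method; system of generalized equilibrium problems; variational inclusion; Fejér monotonicity; periodic orbit; inertial method

## 1 Introduction and formulations

Throughout, $H$ is a real Hilbert space and all single-valued mappings are defined on the whole of $H$. Three standard classes reduce to nonexpansive mappings (see [2]):

- $F$ is $\eta$-inverse-strongly monotone if and only if $I-2\eta F$ is nonexpansive.
- $J$ is the resolvent $J_{R,\lambda}=(I+\lambda R)^{-1}$ of a maximal monotone operator $R$ if and only if $2J-I$ is nonexpansive.
- $S$ is a $k$-strict pseudocontraction if and only if $kI+(1-k)S$ is nonexpansive.

In 2010, Ceng and Yao [3] reduced a system of two generalized equilibrium problems to the equations

$$x^*=T_1y^*,\qquad y^*=T_2x^*, \tag{1.1}$$

where each $T_i$ is a forward step followed by an equilibrium resolvent, and so is nonexpansive. A second basic problem is the variational inclusion

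$$0\in Fx+Rx, \tag{1.2}$$

together with its analogue for several operators.

In 2014, Latif *et al.* [1] treated (1.1) under constraints of type (1.2) and fixed point constraints. Their algorithm has the form

$$\begin{cases}k_n=(\delta_nI+(1-\delta_n)S^n)U_nx_n,\\ x_{n+1}=\beta_nk_n+(1-\beta_n)N_nT_1T_2k_n+\alpha_ng_n(x_n).\end{cases} \tag{1.3}$$

Here $U_n$ is a product of forward-backward steps, $S$ is an asymptotically strict pseudocontraction in the intermediate sense, and $N_n$ is nonexpansive. The viscosity term $g_n$ has linear growth, and $\sum\alpha_n<\infty$. They proved weak convergence by showing that the squared distance to every solution decreases up to summable errors.

The same strategy, applied to several consecutive iterates, underlies the analysis of inertial methods [4–7]. It gives sufficient conditions for one algorithm at a time. This raises two questions. Which algorithms converge? Does the strategy apply to all of them?

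To formulate these questions, let $T_1,\dots,T_m$ be nonexpansive and put $Ty=(T_1y^1,\dots,T_my^m)$ for $y\in H^m$.

**Definition 1.1** A *scheme* $\Sigma$ is a recursion on $H^d$ of the form

$$y_n=Cz_n+Du_n,\qquad u_n=Ty_n,\qquad z_{n+1}=Az_n+Bu_n, \tag{1.4}$$

where $A,B,C,D$ are real matrices and $D$ is strictly lower triangular. Thus $y_n^1,u_n^1,y_n^2,u_n^2,\dots$ are computed in turn from $z_n$. The scheme is *stable* if the spectral radius of $A$ is less than $1$, that is, if $z_n\to0$ whenever $T=0$.

The coefficients may have any sign, and $z_n$ may store earlier iterates. For a stable scheme put

$$K=D+C(I-A)^{-1}B,\qquad \Omega=\operatorname{Fix}(TK),\qquad z(p)=(I-A)^{-1}Bp.$$

The stationary points of (1.4) are exactly the points $z(p)$ with $p\in\Omega$. Hence $K$ describes the problem that the scheme solves. For a real diagonal matrix $\Lambda$ put $Q_\Lambda=\Lambda-K^{\mathsf T}\Lambda K$.

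**Definition 1.2** The matrix $K$ is *admissible* if the following hold.

(K1) $K$ is irreducible, and $Q_{\Lambda_0}$ is positive semidefinite for some positive definite diagonal matrix $\Lambda_0$. We write $E=\ker Q_{\Lambda_0}$.

(K2) $E$ is spanned by finitely many vectors $v_l$ such that $\sum_l|(Kv_l)^i|^2=\sum_l|v_l^i|^2$ for every $i$.

(K3) If $E\ne\{0\}$, then every diagonal $\Lambda$ with $Q_\Lambda E=\{0\}$ is a multiple of $\Lambda_0$.

Proposition 2.1 verifies these conditions for the problems above.

**Definition 1.3** A scheme *has a cycle* if, for some finite-dimensional $H$ and some nonexpansive $T_1,\dots,T_m$ with $\Omega\neq\emptyset$, it has a nonconstant periodic orbit.

For $\theta\ge-\frac12$, let $\Sigma_\theta$ be obtained from $\Sigma$ by replacing $u_n=Ty_n$ with

$$u_n=T\bigl(y_n+\theta(y_n-y_{n-1})\bigr). \tag{1.5}$$

Positive $\theta$ adds inertia and negative $\theta$ adds damping. If $\Sigma$ is stable, then $\Sigma_\theta$ is a stable scheme with state $(z_n,y_{n-1})$ and the same matrix $K$.

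General methods of type (1.4) were studied by Morin *et al.* [8]. Åkerman *et al.* [9] characterized the averaged ones among splittings with minimal lifting. Upadhyaya *et al.* [10] gave an exact test for the existence of a Lyapunov function of prescribed form. Goujaud *et al.* [11] searched numerically for both Lyapunov functions and cycles. For three-operator splitting with a gradient term they found a gap between the two regions, and suggested that some algorithms may have neither.

The closest earlier converse theorem comes from control theory. Kharitenko and Scherer [15] proved that the multiplier test of Zames and Falb [12] is exact for a slope-restricted nonlinearity of arbitrary dimension. That theorem concerns robust stability, which is governed by a strict frequency inequality. For (1.1) and (1.2), solutions need not be unique, convergence may be only weak, and the corresponding inequality cannot be strict at frequency zero.

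In this paper we prove a converse theorem in this degenerate setting. For every stable scheme with admissible $K$, Theorem 3.2 gives a number $\theta^*$ with two properties. If $\theta<\theta^*$, then $\Sigma_\theta$ satisfies a Fejér inequality with finite memory and converges weakly on all solvable problems. If $\theta>\theta^*$, then $\Sigma_\theta$ has a cycle. Two examples show that linear problems do not detect the threshold, and that the memory in our criterion cannot be bounded in terms of $m$ and $d$.

Several tools are borrowed: frequency multipliers [12, 13], their duality with periodic signals [14–16], the construction of operators by extension theorems [17], and storage functions [18]. The new part is the analysis at frequency zero and the passage from infinite to finite memory.

We do not decide the case $\theta=\theta^*$. The converse also does not cover variable coefficients, repeated evaluations of one mapping such as the powers $S^n$ in (1.3), or operators restricted to be subdifferentials.

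## 2 Preliminaries

We write $\succeq$ and $\succ$ for the order of Hermitian matrices, $\mathcal D_+$ for the nonnegative diagonal $m\times m$ matrices, and $\mathbb S$ for the unit sphere of $\mathbf C^m$. For $\Lambda\in\mathcal D_+$ and $v\in H^m$ put $\|v\|_\Lambda^2=\sum_i\Lambda_{ii}\|v^i\|^2$.

A real quadratic form is extended to $H$-valued arguments by replacing products with inner products. Inequalities between quadratic forms survive this extension, by expansion in an orthonormal basis.

For a stable scheme put

$$\Phi(t)=D+C(e^{it}I-A)^{-1}B,\qquad G_\Lambda(t)=\Lambda-\Phi(t)^*\Lambda\Phi(t),\qquad \Delta(t)=|1-e^{it}|^2 .$$

Then $\Phi(0)=K$, $\Phi(-t)=\overline{\Phi(t)}$ and $\Delta(kt)\le k^2\Delta(t)\le k^2t^2$. Passing to $\Sigma_\theta$ multiplies $\Phi$ by $1+\theta-\theta e^{-it}$, and so replaces $G_\Lambda$ by

$$G^s_\Lambda(t)=\Lambda-\bigl(1+s\Delta(t)\bigr)\Phi(t)^*\Lambda\Phi(t),\qquad s=\theta(1+\theta)\ge-\tfrac14 . \tag{2.1}$$

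The number $s$ is strictly increasing in $\theta\ge-\frac12$.

**Definition 2.1** A *certificate of depth $M$* for a stable scheme is a function

$$W(t)=W_0+\sum_{k=1}^M\Delta(kt)W_k,\qquad W_k\in\mathcal D_+,\quad W_0\succ0,$$

such that, for some $c>0$,

$$G_{W(t)}(t)\succeq c\,\Delta(t)I\qquad\text{for all }t. \tag{2.2}$$

**Proposition 2.1** *The following matrices are admissible:*

(a) *irreducible stochastic matrices;*

(b) *irreducible orthogonal matrices;*

(c) *for $0\le a_i\le b_i$ with $b_i>0$, the matrix $K:u\mapsto y$ defined by*

$$y^i=x+a_iw^i,\qquad u^i=x-b_iw^i,\qquad \sum_iw^i=0 .$$

*Proof* (a) Let $\Lambda_0=\operatorname{diag}\pi$, where $\pi$ is the stationary distribution. Then

$$v^{\mathsf T}Q_{\Lambda_0}v=\sum_i\pi_i\Bigl[\sum_jK_{ij}(v^j)^2-\Bigl(\sum_jK_{ij}v^j\Bigr)^2\Bigr]\ge0,$$

with equality exactly when $v$ is constant on the support of every row. So $E$ is spanned by the indicators $v_l$ of a partition, and each row is supported in one block. Both sums in (K2) equal $1$. If $Q_\Lambda\mathbf 1=0$, then $K^{\mathsf T}\Lambda\mathbf 1=\Lambda\mathbf 1$, which gives (K3).

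(b) Take $\Lambda_0=I$ and the standard basis. If $Q_\Lambda=0$, then $\Lambda$ commutes with $K$, and so is scalar.

(c) The number $x$ is a combination of all the $u^j$ with positive weights. Hence the off-diagonal entries of $K$ are positive. With $\Lambda_0=\operatorname{diag}(1/(a_i+b_i))$ we get $u^{\mathsf T}Q_{\Lambda_0}u=\sum_i(b_i-a_i)(w^i)^2$.

Thus $E$ is spanned by $\mathbf 1$, which $K$ fixes, and by its vectors with $x=0$, on which $K=-I$. This gives (K2). Finally, $Q_\Lambda\mathbf 1=0$ says that $\sum_i\Lambda_{ii}(a_i+b_i)w^i=0$ whenever $\sum_iw^i=0$, which gives (K3). □

**Remark 2.1** System (1.1) has $K=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. Case (a) covers products of averaged mappings. It also covers (1.3) with constant step parameters and ordinary resolvents, once $S^n$ and $N_n$ are replaced by a fixed strict pseudocontraction and a fixed nonexpansive mapping. The viscosity term is then the error $e_n$ of Theorem 3.1.

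Case (c) is the problem of finding a zero of a sum. Take $a_i=b_i=\lambda_i$ for a resolvent $J_{R_i,\lambda_i}$, and $a_i=0$, $b_i=2\eta_i$ for an $\eta_i$-inverse-strongly monotone mapping. This is the matrix of the forward-backward, Douglas–Rachford and Davis–Yin [19] methods, and of their relaxed and inertial variants.

**Lemma 2.1**

(a) *A nonexpansive mapping from a subset of $H$ to $H$ has a nonexpansive extension to $H$.*

(b) *If $U$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

(c) *If nonnegative numbers satisfy $a_{n+1}\le(1+\alpha_n)a_n-b_n+\alpha_n$ and $\sum\alpha_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

(d) *Let $\mathcal F$ be a family of continuous real functions on a compact metric space. Either some finite nonnegative combination of them is everywhere positive, or some probability measure $\mu$ satisfies $\int f\,d\mu\le0$ for all $f\in\mathcal F$.*

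Parts (a)–(c) are standard [2]. Part (d) follows from the Hahn–Banach and Riesz theorems, by separating the cone generated by $\mathcal F$ from the open cone of positive functions.

**Lemma 2.2** *Let $\Sigma$ be stable. Let $t_1,\dots,t_L\in2\pi\mathbf Q\setminus2\pi\mathbf Z$, and let $v_1,\dots,v_L\in\mathbf C^m$ be not all zero. If*

$$\sum_l\Delta(kt_l)\,v_l^*G_\Lambda(t_l)v_l\le0\qquad\text{for all }k\ge1,\ \Lambda\in\mathcal D_+, \tag{2.3}$$

*then $\Sigma$ has a cycle.*

*Proof* Regard $H=\mathbf C^L$ as a real Hilbert space and put

$$u_n=(e^{int_l}v_l)_l,\qquad y_n=(e^{int_l}\Phi(t_l)v_l)_l,\qquad z_n=(e^{int_l}(e^{it_l}I-A)^{-1}Bv_l)_l .$$

These periodic sequences satisfy the two linear equations in (1.4). Condition (2.3) says that $\|u^i_{n+k}-u^i_n\|\le\|y^i_{n+k}-y^i_n\|$ for all $i,n,k$. The mean of $\Delta(kt_l)$ over a period is $2$, so averaging (2.3) in $k$ also gives $\|u_n^i\|\le\|y_n^i\|$.

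By Lemma 2.1(a) there are nonexpansive $T_i$ with $T_iy^i_n=u^i_n$ and $T_i0=0$. Then $0\in\Omega$ and $\{z_n\}$ is an orbit. It is nonconstant because it determines the nonconstant sequence $\{u_n\}$. □

The sum in (2.3) may be replaced by an integral over pairs $(t,v)$ involving finitely many such $t$, provided $0<\int|v|^2<\infty$. Indeed, for each $t$ the integral of $vv^*$ is a finite sum of matrices $v_lv_l^*$.

**Lemma 2.3** *Let $\Sigma$ be stable, with $K$ irreducible, and suppose that $\Sigma$ has no cycle. Then there is a function*

$$W(t)=W_0+\sum_{k=1}^\infty\Delta(kt)W_k,\qquad W_k\in\mathcal D_+,\quad\sum_k\operatorname{tr}W_k<\infty,$$

*such that $G_{W(t)}(t)\succeq0$ for all $t$. Moreover, $W(t)\succ0$ for all $t\in[0,\pi]$ outside a finite subset of $\pi\mathbf Q$.*

*Proof* Fix $N\ge2$ and let $t_j=2\pi j/N$. Apply Lemma 2.1(d) on $\{t_1,\dots,t_{N-1}\}\times\mathbb S$ to the functions $\Delta(kt)v^*G_\Lambda(t)v$, where $\Lambda\in\mathcal D_+$ and $1\le k\le N/2$. Other values of $k$ give the same functions or zero. Lemma 2.2 therefore excludes the measure, and we obtain

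$$W^N(t)=\sum_{1\le k\le N/2}\Delta(kt)W^N_k,\qquad W_k^N\in\mathcal D_+,\qquad\sum_k\operatorname{tr}W_k^N=1,$$

with $G_{W^N(t_j)}(t_j)\succeq0$. This also holds for $j=0$, since $W^N(0)=0$.

Along a subsequence, $W^N_k\to W_k$ for each $k$, and $\sum_kW_k^N\to\widetilde W$. By Fatou's lemma, $W_0:=2(\widetilde W-\sum_{k\ge1}W_k)$ lies in $\mathcal D_+$. This defines a continuous function $W$ whose trace has mean $2$.

Let $f$ be smooth and $2\pi$-periodic. The numbers $N^{-1}\sum_jf(t_j)\cos kt_j$ converge to $\frac1{2\pi}\int_0^{2\pi} f(t)\cos kt\,dt$. They are $O(k^{-2})$ uniformly for $1\le k\le N/2$, as the Fourier series of $f$ shows. Hence

$$\frac1N\sum_{j=0}^{N-1}f(t_j)W^N(t_j)\longrightarrow\frac1{2\pi}\int_0^{2\pi}f(t)W(t)\,dt .$$

Apply this to the $i$th diagonal entry with $f=\varphi\cdot(|v^i|^2-|(\Phi v)^i|^2)$, where $\varphi\ge0$ is smooth and periodic, and sum over $i$. We get $\int\varphi(t)\,v^*G_{W(t)}(t)v\,dt\ge0$. So $G_{W(t)}(t)\succeq0$ for all $t$.

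A diagonal entry of $W$ that is not identically zero has finitely many zeros in $[0,\pi]$, all in $\pi\mathbf Q$. Let $\mathcal I$ be the set of indices whose entry vanishes identically. It is a proper subset of $\{1,\dots,m\}$. For $i\in\mathcal I$, the $(i,i)$ entry of $G_{W(t)}(t)$ is $-\sum_jW(t)_{jj}|\Phi_{ji}(t)|^2$. Hence $\Phi_{ji}\equiv0$, and so $K_{ji}=0$, for all $j\notin\mathcal I$. Irreducibility gives $\mathcal I=\emptyset$. □

We next construct the Fejér function. Fix $M\ge1$. A *record* is a vector

$$\xi=(z,\ y_{-1},\dots,y_{-M},\ u_{-1},\dots,u_{-M})\in H^{d+2mM}.$$

Given any $u\in H^m$, put $y=Cz+Du$ and form the next record

$$\xi^+=(Az+Bu,\ y,y_{-1},\dots,y_{1-M},\ u,u_{-1},\dots,u_{1-M})=:\mathcal A\xi+\mathcal Bu .$$

For a stable scheme, $\mathcal A$ has spectral radius less than $1$. Put $\xi^p=(I-\mathcal A)^{-1}\mathcal Bp=(z(p),Kp,\dots,Kp,p,\dots,p)$. We call $\xi$ *compatible* if $u_{-k}=Ty_{-k}$ for $1\le k\le M$.

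**Lemma 2.4** *Let $\Sigma$ be stable and have a certificate of depth $M\geq1$. There are a real quadratic form $V$ and constants $\varepsilon,\varepsilon'>0$, independent of $H$ and $T$, such that for every $p\in\Omega$ and every compatible $\xi$,*

$$V(\xi-\xi^p)\ge\varepsilon'\|\xi-\xi^p\|^2, \tag{2.4}$$

*and, when $u=Ty$,*

$$V(\xi^+-\xi^p)\le V(\xi-\xi^p)-\varepsilon\|\xi^+-\xi\|^2 . \tag{2.5}$$

*Proof* Define the quadratic form

$$\sigma(\xi,u)=\|y\|^2_{W_0}-\|u\|^2_{W_0}+\sum_{k=1}^M\bigl(\|y-y_{-k}\|_{W_k}^2-\|u-u_{-k}\|^2_{W_k}\bigr).$$

First let $H=\mathbf R$. For an arbitrary square summable input $\mathbf u=(u_n)_{n\ge0}$ put $\xi_0=\xi$, $\xi_{n+1}=\mathcal A\xi_n+\mathcal Bu_n$, and

$$\mathcal J(\xi,\mathbf u)=\sum_{n\ge0}\bigl(\sigma(\xi_n,u_n)+\varepsilon|\xi_{n+1}-\xi_n|^2\bigr),\qquad[\mathbf u]^2=|u_0|^2+\sum_{n\ge1}|u_n-u_{n-1}|^2 .$$

Suppose that $\xi=0$. Parseval's identity and (2.2) give $\sum\sigma(\xi_n,u_n)\le-c[\mathbf u]^2$. Stability, applied to the differenced input, gives $\sum|\xi_{n+1}-\xi_n|^2=O([\mathbf u]^2)$. We fix $\varepsilon>0$ so small that $\mathcal J(0,\mathbf u)\le-\frac c2[\mathbf u]^2$.

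Now write $\mathcal J(\xi,\mathbf u)=\mathcal J(\xi,0)+2\ell(\xi,\mathbf u)+\mathcal J(0,\mathbf u)$, with $\ell$ bilinear. By stability, the coefficient of $u_n$ in $\ell$ is $O(r^n|\xi|)$ for some $r<1$. Since $|u_n|\le\sqrt{n+1}\,[\mathbf u]$, the functional $\ell(\xi,\cdot)$ is bounded for the inner product defined by $-\mathcal J(0,\cdot)$. Let $\|\cdot\|_*$ be the dual norm. Then

$$V(\xi):=\sup_{\mathbf u}\mathcal J(\xi,\mathbf u)=\mathcal J(\xi,0)+\|\ell(\xi,\cdot)\|_*^2$$

is a finite quadratic form. Splitting off the first step gives

$$V(\xi)\ge\sigma(\xi,u)+\varepsilon\|\xi^+-\xi\|^2+V(\xi^+). \tag{2.6}$$

This inequality and the inequality $V(\xi)\ge\mathcal J(\xi,\mathbf u)$ extend to every $H$.

Replacing $T$ by $T(\cdot+Kp)-p$ and translating the records, we may assume that $p=0$ and $T0=0$. If $\xi$ is compatible and $u=Ty$, then $\sigma(\xi,u)\ge0$. So (2.6) gives (2.5).

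To prove (2.4), define for square summable sequences $\mathbf v=(v_n)_{n\ge-M}$

$$\mathcal E(\mathbf v)=\sum_{n\ge0}\Bigl(\|v_n\|^2_{W_0}+\sum_{k=1}^M\|v_n-v_{n-k}\|^2_{W_k}\Bigr).$$

Continue $u_{-M},\dots,u_{-1}$ to the sequence $\mathbf u$ that minimizes $\mathcal E$. Since $W_0\succ0$, this continuation exists and is given by a linear rule independent of $H$. Use it as the input, and let $\mathbf y$ be the resulting output, preceded by $y_{-M},\dots,y_{-1}$.

By compatibility, $(Ty_n)_n$ is another square summable continuation of $u_{-M},\dots,u_{-1}$. Therefore

$$\mathcal E(\mathbf u)\le\mathcal E((Ty_n)_n)\le\mathcal E(\mathbf y).$$

Thus $\sum\sigma(\xi_n,u_n)=\mathcal E(\mathbf y)-\mathcal E(\mathbf u)\ge0$, and so $V(\xi)\ge\varepsilon\sum\|\xi_{n+1}-\xi_n\|^2$. The right side is a fixed real quadratic form in $\xi$. It is positive definite because $\xi_n\to0$. This proves (2.4). □

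## 3 Weak convergence theorem and its converse

We first show that a certificate gives weak convergence, and then that a cycle is the only obstruction away from one value of $\theta$.

**Theorem 3.1** *Let $\Sigma$ be a stable scheme with a certificate, and let $T_1,\dots,T_m$ be nonexpansive mappings on $H$ with $\Omega\ne\emptyset$. Let*

$$y_n=Cz_n+Du_n,\qquad u_n=Ty_n,\qquad z_{n+1}=Az_n+Bu_n+e_n,$$

*where $\|e_n\|\le\alpha_n(1+\|z_n\|)$ and $\sum\alpha_n<\infty$. Then there is $p\in\Omega$ such that $u_n\rightharpoonup p$, $y_n\rightharpoonup Kp$ and $z_n\rightharpoonup z(p)$.*

*If all $e_n=0$, the records of the orbit satisfy the Fejér inequalities* (2.4) *and* (2.5), *and*

$$\sum_{n\ge0}\|z_{n+1}-z_n\|^2\le c_\Sigma\,\|z_0-z(q)\|^2\qquad\text{for all }q\in\Omega,$$

*where $c_\Sigma$ depends only on the scheme.*

*Proof* We may assume that $M\ge1$. For $n\ge M$ let $\xi_n=(z_n,y_{n-1},\dots,y_{n-M},u_{n-1},\dots,u_{n-M})$. Both $\xi_n$ and $\xi_n^+$ are compatible, and $\xi_{n+1}=\xi_n^++(e_n,0,\dots,0)$.

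Fix $q\in\Omega$ and put $V_n=V(\xi_n-\xi^q)$. By Lemma 2.4, both $\|\xi_n-\xi^q\|^2$ and $\|\xi_n^+-\xi^q\|^2$ are at most $V_n/\varepsilon'$. Expanding $V_{n+1}$, we obtain

$$V_{n+1}\le V_n-\varepsilon\|\xi_n^+-\xi_n\|^2+c_1\alpha_n(1+V_n),$$

with $c_1$ independent of $n$. By Lemma 2.1(c), $\{V_n\}$ converges and $\xi_n^+-\xi_n\to0$. In particular $\{\xi_n\}$ is bounded.

Since $\xi_n-\xi_n^+=(I-\mathcal A)(\xi_n-\xi^{u_n})$, we get $\xi_n-\xi^{u_n}\to0$. Hence

$$z_n-z(u_n)\to0,\qquad y_n-Ku_n\to0,\qquad u_n-TKu_n\to0 .$$

By (2.2) at $t=0$, the mapping $TK$ is nonexpansive for $\|\cdot\|_{W_0}$. By Lemma 2.1(b), every weak cluster point of $\{u_n\}$ lies in $\Omega$.

Let $p$ and $q$ be two such points. The sequence $V(\xi_n-\xi^p)-V(\xi_n-\xi^q)$ converges and is a continuous affine function of $\xi_n$. Its limits along the two subsequences are $-V(\xi^p-\xi^q)$ and $V(\xi^p-\xi^q)$. So $V(\xi^p-\xi^q)=0$. As $\xi^p$ is compatible, (2.4) gives $p=q$. This proves weak convergence.

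If all $e_n=0$, complete $z_0$ to a record by $y_{-k}=Kq$ and $u_{-k}=q$, and sum (2.5). □

**Theorem 3.2** *Let $\Sigma$ be a stable scheme whose matrix $K$ is admissible. Put*

$$\theta^*=\sup\Bigl(\{-\tfrac12\}\cup\{\theta\ge-\tfrac12:\ \Sigma_\theta\text{ has a certificate}\}\Bigr)\in[-\tfrac12,\infty].$$

(i) *If $-\frac12\le\theta<\theta^*$, then $\Sigma_\theta$ has a certificate, and all conclusions of Theorem* 3.1 *hold for it in every real Hilbert space.*

(ii) *If $\theta>\theta^*$, then $\Sigma_\theta$ has a cycle.*

*Proof* By (2.1), a certificate for one value of $\theta$ is a certificate for every smaller value. This gives (i). For (ii) it suffices to prove the following assertion:

$$\text{if }-\tfrac12\le\theta'<\theta\text{ and }\Sigma_\theta\text{ has no cycle, then }\Sigma_{\theta'}\text{ has a certificate.} \tag{3.1}$$

Let $s'<s$ correspond to $\theta'<\theta$. Let $W$ be given by Lemma 2.3 for $\Sigma_\theta$, so that $G^s_{W(t)}(t)\succeq0$. Normalize $\operatorname{tr}\Lambda_0=1$. The series $W$ may be infinite and $W_0$ may vanish. Truncation may destroy the inequality near $t=0$, so we argue indirectly.

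*Step 1. Rescaling at frequency zero.* The matrix $G^s_\Lambda(t)$ is Hermitian, and $G_\Lambda^s(-t)=\overline{G_\Lambda^s(t)}$. Hence

$$G^s_\Lambda(t)=Q_\Lambda+itJ_\Lambda+t^2(Z_\Lambda-sK^{\mathsf T}\Lambda K)+O(|t|^3\|\Lambda\|).$$

Here $J_\Lambda$ is real and skew-symmetric, and $Z_\Lambda$ is real and symmetric. Both are linear in $\Lambda$ and independent of $s$.

Let $P$ be the orthogonal projection onto $E$, let $P'=I-P$, and let $\Gamma(t)=t^{-1}P+P'$ for $0<t\le\pi$. Then

$$\widehat G^s_\Lambda(t):=\Gamma(t)G^s_\Lambda(t)\Gamma(t)=t^{-2}L_2(\Lambda)+t^{-1}L_1(\Lambda)+L_0^s(\Lambda)+O(t\|\Lambda\|), \tag{3.2}$$

where

$$\begin{aligned}L_2(\Lambda)&=PQ_\Lambda P,\\ L_1(\Lambda)&=iPJ_\Lambda P+PQ_\Lambda P'+P'Q_\Lambda P,\\ L_0^s(\Lambda)&=P(Z_\Lambda-sK^{\mathsf T}\Lambda K)P+iPJ_\Lambda P'+iP'J_\Lambda P+P'Q_\Lambda P'.\end{aligned}$$

Put $X=\sum_lv_lv_l^{\mathsf T}$, with $v_l$ as in (K2). Then $X=PXP$ and $X+P'\succ0$. Also $\operatorname{tr}(XQ_\Lambda)=0$ by (K2), and $\operatorname{tr}(XJ_\Lambda)=0$ by skew-symmetry. So $\operatorname{tr}\bigl((X+P')\widehat G^s_\Lambda(t)\bigr)=O(\|\Lambda\|)$.

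For $\Lambda=W(t)$ the matrix $\widehat G_\Lambda^s(t)$ is positive semidefinite. Therefore $\widehat G^s_{W(t)}(t)=O(\|W(t)\|)$.

The map $Y\mapsto(P-P')\overline Y(P-P')$ preserves norms and positivity. It fixes $L_2(\Lambda)$ and $L_0^s(\Lambda)$, and changes the sign of $L_1(\Lambda)$. Taking the odd and even parts of (3.2) under this map, we obtain

$$\|L_j(W(t))\|=O\bigl(t^j\|W(t)\|\bigr),\qquad j=1,2, \tag{3.3}$$

and

$$t^{-2}L_2(W(t))+L_0^s(W(t))\succeq-O\bigl(t\|W(t)\|\bigr)I. \tag{3.4}$$

Let $\mathcal T=\{\Lambda\in\mathcal D_+:L_1(\Lambda)=L_2(\Lambda)=0\}$. By (3.3), $W_0=W(0)$ belongs to $\mathcal T$. So does every cluster point of $W(t)/\operatorname{tr}W(t)$ as $t\downarrow0$. Every $\Lambda\in\mathcal T$ satisfies $Q_\Lambda P=0$. Hence (K3) gives

$$W(t)/\operatorname{tr}W(t)\to\Lambda_0\quad(t\downarrow0)\qquad\text{if }E\ne\{0\}. \tag{3.5}$$

If $E=\{0\}$, then $\mathcal T=\mathcal D_+$. In both cases $\Lambda_0\in\mathcal T$.

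*Step 2. Positivity at frequency zero.* Let $Y\succeq0$ be nonzero, and suppose that $\operatorname{tr}(L_2(\Lambda)Y)=0$ for all diagonal $\Lambda$. We claim that

$$\operatorname{tr}\bigl(L_0^{s'}(\Lambda_0)Y\bigr)>0. \tag{3.6}$$

If $PYP=0$, then $Y=P'YP'$. The trace then equals $\operatorname{tr}(Q_{\Lambda_0}Y)$, which is positive because $Q_{\Lambda_0}$ is positive definite on $E^\perp$.

If $PYP\neq0$, then $E\ne\{0\}$, and (3.4) and (3.5) give $\operatorname{tr}(L_0^s(\Lambda_0)Y)\ge0$. Since $PK^{\mathsf T}\Lambda_0KP=P\Lambda_0P$, we have

$$L_0^{s'}(\Lambda_0)=L_0^s(\Lambda_0)+(s-s')P\Lambda_0P,$$

and (3.6) follows.

*Step 3. Separation.* For $0<t\le\pi$ and $v\in\mathbb S$ put $f_\Lambda(t,v)=v^*\widehat G^{s'}_\Lambda(t)v$. By (3.2), the following functions extend continuously to the compact space $[0,\pi]\times\mathbb S$:

- $f_\Lambda$ for $\Lambda\in\mathcal T$, with value $v^*L_0^{s'}(\Lambda)v$ at $t=0$;
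- $\Delta(kt)f_\Lambda$ for $\Lambda\in\mathcal D_+$ and $k\ge1$, with value $k^2v^*L_2(\Lambda)v$ at $t=0$.

Suppose that a finite nonnegative combination of them is everywhere positive. It stays positive after we add a small positive multiple of $f_{\Lambda_0}$. We obtain a function $W'$ of the form in Definition 2.1, and $c>0$, such that

$$G^{s'}_{W'(t)}(t)\succeq c(t^2P+P')\succeq\tfrac c4\Delta(t)I\qquad(0<t\le\pi).$$

By continuity and complex conjugation, $W'$ is a certificate for $\Sigma_{\theta'}$, as required.

Otherwise Lemma 2.1(d) gives a probability measure $\mu$ for which all these functions have nonpositive integral. We show that this is impossible.

Let $Y=\int_{\{t=0\}}vv^*\,d\mu$, and let $\nu$ be the restriction of $\mu$ to $\{t>0\}$. For fixed $\Lambda$, the functions $k^{-2}\Delta(kt)f_\Lambda$ are uniformly bounded, and they tend to $0$ on $\{t>0\}$ as $k\to\infty$. Thus $\operatorname{tr}(L_2(\Lambda)Y)\le0$ for all $\Lambda\in\mathcal D_+$. Equality holds at $\Lambda_0\succ0$, and hence for every $\Lambda$.

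If $\nu=0$, then $Y\ne0$ and (3.6) contradicts $\int f_{\Lambda_0}\,d\mu\le0$. So $\nu\ne0$, and

$$\int\Delta(kt)f_\Lambda\,d\nu\le0\qquad\text{for all }k\ge1,\ \Lambda\in\mathcal D_+. \tag{3.7}$$

The function $f_{W_0}$ is bounded, and the Cesàro means in $k$ of $\Delta(kt)$ converge boundedly to $2$ on $(0,\pi]$. Therefore

$$\int f_{W_0}\,d\nu\le0. \tag{3.8}$$

*Step 4. Passing to the infinite series.* We cannot simply sum (3.7) with $\Lambda=W_k$, since $\sum k^2\|W_k\|$ may diverge. For $\delta>0$ put

$$U_\delta(t)=\sum_{k\ge1}e^{-k^2\delta^2/2}\Delta(kt)W_k=(W*g_\delta)(t)-(W*g_\delta)(0),$$

where $g_\delta$ is the centred Gaussian density on $\mathbf R$ with variance $\delta^2$. Since $|\Delta(kt)f_\Lambda|=O(k^2\|\Lambda\|)$, this series may be integrated termwise. By (3.7),

$$\int f_{U_\delta(t)}(t,v)\,d\nu\le0. \tag{3.9}$$

We show that these integrands are bounded uniformly in $\delta$. For $j=1,2$ the function $L_j(W(t))$ is even. It is $O(|t|^j)$ on $\mathbf R$, by (3.3) and periodicity. Its convolution $h$ with $g_\delta$ is therefore even and satisfies

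$$\|h(t)\|=O\bigl((|t|+\delta)^j\bigr),\qquad\|h''(t)\|=O\bigl(\delta^{-2}(|t|+\delta)^j\bigr),$$

with constants independent of $\delta$. For $t\ge\delta$, the first bound gives $\|h(t)-h(0)\|=O(t^j)$. For $0<t\le\delta$, the second bound and $h'(0)=0$ give $\|h(t)-h(0)\|=O(\delta^{j-2}t^2)=O(t^j)$.

Thus $L_j(U_\delta(t))=O(t^j)$ uniformly in $\delta$. The functions $U_\delta$ are also uniformly bounded. By (3.2), so are the integrands in (3.9). Letting $\delta\downarrow0$ and adding (3.8), we obtain

$$\int f_{W(t)}(t,v)\,d\nu\le0. \tag{3.10}$$

*Step 5. The contradiction.* For $0<t\le\pi$ the number $\kappa=(1+s'\Delta(t))/(1+s\Delta(t))$ lies in $[0,1)$, and

$$G^{s'}_{W(t)}(t)=\kappa\,G^s_{W(t)}(t)+(1-\kappa)W(t)\succeq(1-\kappa)W(t).$$

So the integrand in (3.10) is nonnegative, and it is positive wherever $W(t)\succ0$. By Lemma 2.3, $\nu$ is concentrated on finitely many frequencies in $\pi\mathbf Q\cap(0,\pi]$.

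Since $G^s_\Lambda\preceq G^{s'}_\Lambda$ for $\Lambda\in\mathcal D_+$, inequality (3.7) gives the integral form of (2.3) for $\Sigma_\theta$, with the vectors $\Gamma(t)v$. By Lemma 2.2, $\Sigma_\theta$ has a cycle. This contradiction proves (3.1) and the theorem. □

**Corollary 3.1** *Let $\Sigma$ be a stable scheme with admissible $K$.*

(a) *Either $\Sigma$ has a cycle, or every $\Sigma_\theta$ with $-\frac12\le\theta<0$ has a certificate.*

(b) *The following are equivalent:*

1. *$\Sigma$ has a certificate.*
2. *For some $\theta>0$, all orbits of $\Sigma_\theta$ converge weakly for all $H$ and $T$ with $\Omega\neq\emptyset$.*
3. *For some $\theta>0$, $\Sigma_\theta$ has no cycle.*

*Proof* Part (a) and the implication from 3 to 1 are cases of (3.1). By (2.1) and (2.2), a certificate for $\Sigma$ remains one for small $\theta>0$. So 1 implies 2 by Theorem 3.1. Clearly 2 implies 3. □

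We now apply these results to the inclusion (1.2) and the algorithm

$$x_{n+1}=J_{R,\lambda}\Bigl(x_n+a(x_n-x_{n-1})-\lambda F\bigl(x_n+b(x_n-x_{n-1})\bigr)\Bigr). \tag{3.11}$$

**Corollary 3.2** *Let $a,b\ge0$ and $\lambda,\eta>0$. Suppose that*

$$\lambda(1-b)^2<2\eta(1-3a)\qquad\text{and}\qquad\lambda(1+2b)<2\eta(1+a). \tag{3.12}$$

*Let $R$ be maximal monotone, let $F$ be $\eta$-inverse-strongly monotone, and let* (1.2) *be solvable. Then every sequence* (3.11) *converges weakly to a solution.*

*If either inequality in* (3.12) *is strictly reversed, then* (3.11) *has a nonconvergent orbit for some solvable finite-dimensional problem of this kind.*

*Proof* Put $g=\lambda/(2\eta)$, $T_1=I-2\eta F$ and $T_2=2J_{R,\lambda}-I$. Then (3.11) is the scheme with state $(x_n,x_{n-1})$ given by

$$y_n^1=(1+b)x_n-bx_{n-1},\quad y^2_n=(1+a)x_n-ax_{n-1}-g(y_n^1-u_n^1),\quad x_{n+1}=\tfrac12(y_n^2+u_n^2).$$

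The eigenvalues of $A$ are the roots of $2\zeta^2-(1+a-g-gb)\zeta+a-gb$. This polynomial equals $1+g$ at $\zeta=1$ and $3+2a-g(1+2b)$ at $\zeta=-1$. Under (3.12) both values are positive and $|a-gb|<2$, so the scheme is stable.

If the scheme is not stable, then $T=0$ gives a nonconvergent orbit, since $1$ is not a root. We may therefore assume stability in both parts. The matrix $K$ is as in Proposition 2.1(c).

At frequency $t$ let $x$ be the amplitude of $x_{n+1}$, let $q=y^1-u^1$, and put $\chi_b=(1+b)e^{-it}-be^{-2it}$. The pairs $(u,\Phi(t)u)$ are parametrized by $(x,q)\in\mathbf C^2$ through

$$y^1=\chi_bx,\qquad u^1=y^1-q,\qquad y^2=\chi_ax-gq,\qquad u^2=2x-y^2 .$$

With $\Delta=\Delta(t)$ we have $2(1-\operatorname{Re}\chi_b)=\Delta(1-3b+b\Delta)$ and $|\chi_b|^2=1+b(1+b)\Delta$. For $\Lambda=\operatorname{diag}(1,\rho/(2g))$ with $\rho>0$, completing the square gives

$$u^*G_\Lambda(t)u=|q-(\chi_b-\rho)x|^2+\rho\,\Delta\,h\,|x|^2,$$

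where, for $\Delta>0$,

$$h=\frac{1-3a+a\Delta}g-(1-3b+b\Delta)-\frac1\Delta\Bigl(\frac{1+b(1+b)\Delta}\rho+\rho-2\Bigr).$$

Choose $\rho=1+b\Delta/2$. Then

$$h=\frac{1-3a+a\Delta}g-(1-3b+b\Delta)-\frac b2-\frac{b^2+b/2}{1+b\Delta/2}.$$

This is concave in $\Delta\in[0,4]$, with endpoint values

$$\frac{1-3a}g-(1-b)^2\qquad\text{and}\qquad\frac{1+a}g-(1+2b). \tag{3.13}$$

Under (3.12) both are positive, so $h$ is bounded below by a positive constant. We have found a certificate of depth $1$, and Theorem 3.1 applies.

Conversely, suppose that there is no cycle. By Lemma 2.3, for all but finitely many $t\in(0,\pi]$ some $\rho>0$ gives $h\ge0$. The last bracket in the first formula for $h$ is at least $2\sqrt{1+b(1+b)\Delta}-2$. Letting $\Delta\to0$ and $\Delta\to4$ shows that both numbers in (3.13) are nonnegative. □

For $a=b$, (3.12) reduces to the condition of Lorenz and Pock [6], which is therefore sharp. For $a=0$ and $b=1$, algorithm (3.11) is the reflected forward-backward method. The corollary gives the sharp bound $\lambda<2\eta/3$, compared with $\lambda<\eta/2$ in [7].

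The next two examples concern system (1.1). Let $\phi_1,\phi_2$ be real rational functions of $\zeta$ with all poles in the open unit disc. Assume that $\phi_1(1)=\phi_2(1)=1$, that $\phi_1(\infty)$ is finite and that $\phi_2(\infty)=0$. Compute $y^2$ from $u^1$ by the linear recursion with transfer function $\phi_1$, and $y^1$ from $u^2$ by that with transfer function $\phi_2$. This is a stable scheme for (1.1), with $d=\deg\phi_1+\deg\phi_2$. At $\zeta=e^{it}$,

$$G_{\operatorname{diag}(w_1,w_2)}=\operatorname{diag}\bigl(w_1-|\phi_1|^2w_2,\ w_2-|\phi_2|^2w_1\bigr).$$

**Example 3.1** *A scheme may converge for all linear data and still have a cycle.* For $0<\beta\le\frac12$ take

$$\phi_1=(2-\zeta^{-1})^3,\qquad\phi_2=\zeta^{-1}\Bigl(\frac{\beta}{1-(1-\beta)\zeta^{-1}}\Bigr)^3 .$$

Then $|\phi_1|^2=(1+2\Delta)^3$ and $|\phi_2|^{-2}=(1+(1-\beta)\beta^{-2}\Delta)^3$.

Let $\beta<\frac12$ and let $T_1,T_2$ be linear. Applying $T_2$ to the state of the recursion $\phi_1$ turns any orbit into an orbit of a scheme with the single mapping $T_2T_1$ and with $\Phi=\phi_1\phi_2$. That scheme has the certificate $W=1$. So $y_n^1$ converges weakly. By linearity and stability, so do all the other variables.

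Now let $\beta=\frac12$, $t_j=2\pi j/5$ and $r_j=(1+2\Delta(t_j))^3$ for $j=1,2$. Then $r_2/r_1=\bigl((6+\sqrt5)/(6-\sqrt5)\bigr)^3>9$. Take $v_1=(0,\sqrt{3r_1})$ and $v_2=(1,0)$. Condition (2.3) becomes

$$\Delta(kt_2)\le3\Delta(kt_1),\qquad 3r_1\Delta(kt_1)\le r_2\Delta(kt_2).$$

If $5$ divides $k$, all terms vanish. Otherwise $\Delta(kt_2)/\Delta(kt_1)=(3\pm\sqrt5)/2$, and both inequalities are strict. So (2.3) persists for $\beta$ slightly less than $\frac12$, and the scheme then has a cycle of period $5$.

**Example 3.2** *The depth of a certificate cannot be bounded in terms of $m$ and $d$.* For $0<r<1$ put

$$w_1(t)=1+(1-r)\sum_{k\ge1}r^k(1+\cos k)\Delta(kt),\qquad w_2(t)=1+(1-r)\sum_{k\ge1}r^k\Delta(kt).$$

These are positive rational functions of $\cos t$, of degree bounded independently of $r$. By the Fejér–Riesz theorem, $w_1/w_2=|\psi(e^{it})|^2$ for a real rational function $\psi$ of bounded degree. We may take $\psi(1)=1$, with no zeros or poles in $|\zeta|\ge1$, including $\infty$.

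Put $\chi=0.9+0.1\zeta^{-1}$, $\phi_1=\chi\psi$ and $\phi_2=\zeta^{-1}\chi/\psi$. Then $|\chi|^2=1-0.09\Delta$, so $G_{\operatorname{diag}(w_1,w_2)}\succeq0.09\,\Delta I$. Truncation at $k=M$ changes each $w_j$ by at most $2\Delta\sum_{k>M}k^2r^k$. Hence each of these schemes has a certificate.

As $r\uparrow1$, the ratio $w_1/w_2$ tends to $\frac23$ at $t=1$ and to $1$ at every other $t\in(0,\pi]$. Suppose that certificates of a fixed depth exist along a sequence $r\uparrow1$. Normalize the sum of their coefficients to be $1$ and pass to a limit $\operatorname{diag}(\omega_1,\omega_2)$.

Then $\omega_1\ge|\chi|^2\omega_2$ for $t\ne1$, and by continuity also at $t=1$. At $t=1$ we also have $\omega_2\ge\frac32|\chi|^2\omega_1$ and $|\chi|^2>0.9$. These inequalities force $\omega_1(1)=\omega_2(1)=0$. This is impossible, because $\Delta(k)>0$ for every integer $k\ge1$.

**Remark 3.1** Admissibility cannot simply be dropped from Theorem 3.2. Consider

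$$z^1_{n+1}=\tfrac12(z_n^1+T_1z_n^1),\qquad z^2_{n+1}=T_2z_n^1 .$$

For small $\theta>0$ the inertial version of the first equation has a certificate, so $\Sigma_\theta$ has no cycle. By [20], $T_1$ can be chosen with a fixed point so that $\{z_n^1\}$ converges weakly but not strongly. This sequence then has a uniformly separated subsequence. Let $T_2$ be a unit vector times the distance to the set of even-numbered terms of that subsequence. Then $\{z_n^2\}$ does not converge weakly, so $\Sigma$ has no certificate.
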